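# Probabilistic Theorem Proving for All Domain Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A logical theorem is proved once and holds in every domain. Lifted probabilistic inference answers a query for one domain size at a time, and its guarantees are mostly confined to formulas with two variables. We give a complete prover for probabilistic identities that hold in all finite domains. It decides whether a polynomial equation between query probabilities is true for every domain size. It applies to all quantifier-free Markov logic networks with finite rational or algebraic weights, with no bound on the number of variables or on arity, and it allows evidence and simple hard constraints. The proof rests on a rigidity theorem: the partition functions of such models satisfy no identities except those that come from local changes of variables. We then show that equivalence with hidden predicates and conditional independence of relations are decidable. Finally, we show that the problem becomes undecidable with general hard formulas, with quantified queries, or with inequalities in place of equations.

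## 1 INTRODUCTION

Gogate and Domingos [8] proposed probabilistic theorem proving (PTP) as a common generalization of theorem proving and inference in graphical models. Their aim was to carry over to probability the ability of logic to reason at a cost that does not depend on the number of objects. Their algorithm computes the probability of a query in a given finite domain by lifted model counting. Later work established running times polynomial in the domain size for two-variable logic [24, 25], and for its extensions by counting quantifiers [15] and order [22]. There are hardness results for three variables [3] and for weighted quantifier-free formulas [11].

These algorithms lack one feature of a theorem prover. They can report that two atoms are independent among 100 objects, but no finite number of runs shows that they are independent in every domain. The same goes for showing that a simplified model gives the same answer as the original, or that a prediction is unaffected by population size. Existing results of this kind treat particular properties or models. Examples are projectivity [12], which has been characterized for two variables [17], and the dependence of probabilities on domain size [14, 19]. To our knowledge no general decision procedure was known, even for two variables.

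This paper gives one, for any number of variables. It covers models such as soft transitivity, for which no polynomial-time algorithm is known at a single domain size. We reduce the claimed identity to a linear relation between partition functions, and cancel the terms that are related by a local bijection of worlds. The main work is to show that nothing else can cancel. We do this by reducing partition functions modulo a prime $p$, at domain sizes that are sums of powers of $p$. This recovers the joint distribution of the individual factors from the distribution of their product. We close with three undecidability results that mark the limits of the method.

## 2 SYMMETRY AND EXCHANGEABILITY

We first fix notation and collect the tools we need. Write $[n]=\{1,\dots,n\}$. An *alphabet* is a sequence $X_1,\dots,X_k$ of nonempty finite sets, with an action of the symmetric group of $[j]$ on each $X_j$. A *world* $\mathbf x$ on a set $V$ gives each tuple of $j\le k$ distinct objects a value in $X_j$, compatibly with this action. For example, $X_2$ may be the four truth assignments to $\mathtt R(1,2)$ and $\mathtt R(2,1)$.

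If $V$ is ordered, a world is a free choice of one *cell* $\mathbf x_S\in X_{|S|}$ for each set $S$ with $1\le|S|\le k$, namely the value on the increasing enumeration of $S$. In a *uniform* world the cells are independent and uniform. We write $\mathbf x|S$ for the restriction of $\mathbf x$ to $S$. A random array indexed by tuples of distinct elements of $\mathbb N$ is *exchangeable* if its law is invariant under finite permutations of $\mathbb N$.

We use three published theorems.

**Lindemann–Weierstrass** [2, Theorem 1.4]. The exponentials of distinct algebraic numbers are linearly independent over $\mathbb Q$.

**Aldous–Hoover** [13, Theorem 7.22]. A finite-valued exchangeable array indexed by tuples of length at most $k$ has the law of an array whose entry at $(v_1,\dots,v_j)$ is $F_j\big((U_{\{v_i:\,i\in I\}})_{I\subseteq[j]}\big)$. Here the $F_j$ are measurable and the $U_S$ are independent and uniform on $[0,1]$.

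**Nešetřil–Rödl** [18]. Call a choice of all cells of size at most $i$ on a finite ordered set an *$i$-skeleton*. For every $i$-skeleton $\mathbf y$ and all $j,c$, there is an $i$-skeleton $\mathbf z$ with the following property. Whenever the $j$-element subsets of $\mathbf z$ are colored with $c$ colors, there is an order-preserving induced copy of $\mathbf y$ in which the color of a subset depends only on the ordered skeleton induced on it. (This is the Ramsey theorem for ordered set systems, applied once for each skeleton on $[j]$.)

We also need two lemmas. The first is classical. The second is a quasirandomness property of the kind studied in [5].

**Lemma 1** *Let a $p$-group $G$ act on a finite set $\Omega$ with $p\nmid|\Omega|$, and let $F$ be a $G$-invariant function from $\Omega$ to an $\mathbb F_p$-algebra. Then the average of $F$ over $\Omega$ equals its average over the fixed points of $G$.*

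*Proof.* Every orbit other than a fixed point has size divisible by $p$. Deleting these orbits changes neither $\sum F$ nor $|\Omega| \bmod p$. □

**Lemma 2** *Let $\mathbf x$ be a uniform world on $\mathbb N$. Let $W$ be any array, possibly with an entry at the empty tuple, such that $(\mathbf x,W)$ is exchangeable. Then each cell $\mathbf x_S$ is independent of the family of all entries of $(\mathbf x,W)$ whose index omits some element of $S$.*

*Proof.* Let $s=(s_1,\dots,s_j)$ enumerate $S$, fix $\xi\in X_j$, and put $f(v)=1[\mathbf x(v)=\xi]-1/|X_j|$. Let $V\supseteq S$ be finite, and let $E_i$ be an event determined by the entries indexed within $V\setminus\{s_i\}$. Events of the form $E=\bigcap_iE_i$ are closed under intersection and generate the $\sigma$-algebra in question. So it suffices to show that $\mathbb E[f(s)1_E]=0$.

Take disjoint sets $L_1,\dots,L_j$ of size $L$ outside $V$. For $v\in\prod_i L_i$, let $g_i(v)$ be the indicator of $E_i$ after each $s_l$ is swapped with $v_l$. It does not depend on $v_i$. By exchangeability,

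$$\mathbb E[f(s)1_E]=\mathbb E\Big[L^{-j}\sum_v f(v)\prod_i g_i(v)\Big].$$

The $f(v)$ are independent with mean zero. For fixed 0-1 functions $g_i$, Hoeffding's inequality bounds by $2e^{-2\varepsilon^2L^j}$ the probability that the average exceeds $\varepsilon$ in absolute value. There are only $2^{jL^{j-1}}$ choices of the functions $g_i$. Hence the right side tends to $0$ as $L\to\infty$. □

## 3 PROBLEM DEFINITION

As in [8], a *probabilistic knowledge base (PKB)* is a finite set of pairs $(F_i,\phi_i)$. Here each $F_i$ is a quantifier-free, function-free formula, which may contain variables, constants and equality. It is *hard* if $\phi_i=0$, and *soft* with weight $w_i$ if $\phi_i=e^{-w_i}$. The domain consists of the constants, which denote distinct objects, together with $n\ge0$ anonymous objects $[n]$. A truth assignment to the ground atoms has probability proportional to $\prod_i\phi_i^{n_i}$, where $n_i$ counts the false groundings of $F_i$. A *query* $Q$ is a ground formula, and $P_n(Q|K)$ is its probability.

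A formula is *flat* if each of its atoms, equalities aside, contains all of its variables. Ground evidence is flat. So are symmetry, irreflexivity, mutual exclusion of classes, and inclusions such as $\mathtt{Coauthor}(x,y)\Rightarrow\mathtt{Knows}(x,y)$.

**Definition 1** *A PKB is* admissible *if its weights are real algebraic numbers, and its hard formulas are flat and jointly satisfiable for every $n$.*

In particular, every quantifier-free Markov logic network [20] with finite floating-point weights is admissible. Let $\mathcal R$ be the ring of finite sums of terms $r\,n^ie^\lambda$, with $r$ rational, $i\ge0$ an integer and $\lambda$ real algebraic. By Lindemann–Weierstrass, an element of $\mathcal R$ can be tested for zero by collecting terms.

**All-domain probabilistic theorem proving**

*Input:* Admissible PKBs $K_1,\dots,K_l$, queries $Q_1,\dots,Q_l$, and a polynomial $f$ over $\mathcal R$

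*Output:* Whether $f\big(P_n(Q_1|K_1),\dots,P_n(Q_l|K_l)\big)=0$ for every $n$

Instances include the claims that a probability has a given closed form, that two models agree on a query, and that two queries are independent given evidence. Adding an unused constant turns $P_n$ into $P_{n+1}$, so we can also ask whether a probability depends on the domain size.

## 4 THE PROVER

We first reduce probabilities to partition functions of a standard form.

**Definition 2** *A* local model *is an alphabet together with an isomorphism-invariant function $h$ from worlds on $1,\dots,k$ objects to real algebraic numbers. For a world $\mathbf x$ on any set, put $Y_S=h(\mathbf x|S)$ if $1\le|S|\le k$, and $Y_S=0$ otherwise. The* partition function *of $h$ is*

$$z_n(h)=\mathbb E\,\exp\sum_{S\subseteq[n]}Y_S,$$

*where $\mathbf x$ is uniform. The* array law *of $h$ is the law of $(Y_S)_S$ for a uniform world on $\mathbb N$.*

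Finitely many local models can be given a common alphabet. We pad each alphabet with one-point sets, extend each function by zero, and take the product of the alphabets, letting each model ignore the other factors. This changes neither $z_n$ nor the array law. On a product alphabet, the model $h\oplus h'$ that adds the values of the two factors satisfies $z_n(h\oplus h')=z_n(h)z_n(h')$.

**Proposition 1** *Let $K$ be admissible. Let $g$ range over the truth assignments to the atoms without anonymous objects that satisfy all hard groundings without anonymous objects. One can compute local models $h_g$ and algebraic numbers $\lambda_g$ such that, for all $n$ and $Q$,*

$$P_n(Q|K)=\frac{\sum_{g\models Q}e^{\lambda_g}z_n(h_g)}{\sum_g e^{\lambda_g}z_n(h_g)}.\tag{1}$$

*Proof.* The *support* of a ground atom or a grounding is the set of anonymous objects in it. Let $k\ge1$ bound all arities and the number of variables in each formula. By flatness, a hard grounding mentions only atoms with the same support as its own. Let $X_j$ be the set of assignments to the atoms with support $[j]$ that satisfy the hard groundings with support $[j]$. Then the truth assignments of positive probability are exactly the pairs $(g,\mathbf x)$, with $\mathbf x$ a world on $[n]$.

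Let $h_g(\mathbf x|S)$ be minus the total weight of the false soft groundings with support $S$. This depends only on $g$ and the isomorphism type of $\mathbf x|S$. Let $\lambda_g$ be the same quantity for empty support. The pair $(g,\mathbf x)$ has unnormalized probability $\exp(\lambda_g+\sum_Sh_g(\mathbf x|S))$. The number of worlds cancels from the ratio, which gives (1). □

We next define the prover's one inference rule. A *boundary* of size $j$ is a choice of cells for the nonempty proper subsets of $[j]$. For a world on an ordered set, $\partial_S\mathbf x$ denotes the boundary obtained from the proper subsets of $S$ by numbering $S$ in increasing order.

**Definition 3** *A* local bijection *$\pi$ is a choice of a permutation $\pi_\partial$ of $X_j$ for each boundary $\partial$ of each size $j\le k$. It acts on worlds by $(\pi\mathbf x)_S=\pi_{\partial_S\mathbf x}(\mathbf x_S)$. For models on a common alphabet, $h\sim h'$ means that some $\pi$ satisfies $h'(\pi\mathbf x)=h(\mathbf x)$ for all worlds $\mathbf x$ on $[1],\dots,[k]$.*

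There are finitely many local bijections, so $\sim$ is decidable. The map $\pi$ commutes with restriction, and it can be inverted cell by cell in order of size. Therefore $h\sim h'$ implies that the array laws agree, and that $z_n(h)=z_n(h')$ for all $n$.

---

**Algorithm 1** PROVE(PKBs $K_i$, queries $Q_i$, polynomial $f$)

// *Reduction step*
Substitute (1) into $f$ and clear denominators
Using $\oplus$, expand the result as $\sum_a c_a(n)\,z_n(h_a)$ with $c_a\in\mathcal R$

// *Cancellation step*
**while** $h_a\sim h_{a'}$ for some $a\ne a'$ **do** add $c_{a'}$ to $c_a$ and delete term $a'$

**return** True if every remaining $c_a$ is zero, and False otherwise

---

For example, let $K$ have one soft formula, stating that an odd number of $\mathtt R(x,y)$, $\mathtt R(y,z)$, $\mathtt R(x,z)$ are true. Negating every atom that has the constant $\mathtt A$ in exactly one position preserves each grounding. This pairs each $g$ with an assignment $g'$ that disagrees on $\mathtt R(\mathtt A,\mathtt B)$, and it gives a local bijection from $h_g$ to $h_{g'}$. Hence PROVE establishes that $P_n(\mathtt R(\mathtt A,\mathtt B)|K)=1/2$ for all $n$. Our main result says that every true identity has a proof of this kind.

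**Theorem 1** *Algorithm PROVE returns True if the input identity holds for all $n$. Otherwise it returns False, and the identity fails for infinitely many $n$.*

This follows from two theorems, which we prove in Section 5.

**Theorem 2** *Two local models on a common alphabet have the same array law if and only if $h\sim h'$.*

**Theorem 3** *Let $h_1,\dots,h_r$ have pairwise distinct array laws, and let $c_1,\dots,c_r\in\mathcal R$. If $\sum_ac_a(n)z_n(h_a)=0$ for all sufficiently large $n$, then every $c_a$ is zero.*

*Proof of Theorem 1.* The denominators in (1) are positive, and cancellation preserves the value of the sum. So for each $n$, the identity holds exactly when the final sum vanishes. If all remaining coefficients are zero, it vanishes for all $n$. Otherwise, the remaining models have distinct array laws by Theorem 2, and the sum is nonzero for infinitely many $n$ by Theorem 3. □

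## 5 COMPLETENESS

Section 5.1 proves Theorem 2, and Sections 5.2 to 5.4 prove Theorem 3.

### 5.1 FROM ARRAY LAWS TO BIJECTIONS

*Proof of Theorem 2.* One direction was noted above. For the other, suppose the array laws agree. Draw an array $Y$ from this law. Then draw worlds $\mathbf x$ and $\mathbf x'$ independently from their conditional laws given that $h$ and $h'$, respectively, produce $Y$. Both worlds are uniform, and the pair is exchangeable.

Represent the pair by the Aldous–Hoover theorem. Let $\kappa_S$ be the law of $(\mathbf x_S,\mathbf x'_S)$ when the variables $U_{S'}$, $S'\subsetneq S$, are held fixed and $U_S$ is random. Almost surely, for each $S$ with $1\le |S|\le k$:

(i) both marginals of $\kappa_S$ are uniform, by Lemma 2 with $W=U$;

(ii) $h(\mathbf x|S)=h'(\mathbf x'|S)$.

By (i) and Birkhoff's theorem on doubly stochastic matrices, the support of $\kappa_S$ contains the graph of a permutation of $X_{|S|}$. Call the first such permutation, in some fixed order, the *color* of $S$. We must arrange for the color to depend on $\partial_S\mathbf x$ alone.

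For a finite ordered set $V$, a *level-$j$ assignment* gives values to the $U_S$ with $S\subseteq V$ and $|S|\le j$. Call it *generic* if (i) and (ii) hold almost surely throughout $V$ when the remaining $U_S$ are drawn at random. Restrictions of generic assignments to subsets of $V$ are generic. By Fubini's theorem, almost every level-0 assignment is generic, and so is almost every extension of a generic assignment to the next level.

We choose the permutations $\pi_\partial$ by induction on the size $j$ of the boundary, maintaining the following property:

> Every $j$-skeleton $\mathbf y$ is *realized* by a generic level-$j$ assignment, meaning that $\mathbf x_S=\mathbf y_S$ and $\mathbf x'_S=(\pi\mathbf y)_S$ whenever $1\le|S|\le j$.

For $j=0$ any generic assignment will do. Assume the property for $j-1$. A *table* is a choice of $\pi_\partial$ for all boundaries of size $j$. Say that it *works* for a $(j-1)$-skeleton $\mathbf y$ if some generic level-$(j-1)$ assignment realizes $\mathbf y$ and gives every $j$-set $S$ the color $\pi_{\partial_S\mathbf y}$.

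Every $\mathbf y$ has a table that works. To see this, take $\mathbf z$ from the Nešetřil–Rödl theorem with $|X_j|!$ colors, realize $\mathbf z$, and restrict to the copy of $\mathbf y$ that the theorem provides. Moreover, a single table works for every $\mathbf y$. Otherwise each of the finitely many tables would fail for some skeleton, and no table would work for a skeleton containing all of these. Fix such a table.

Now let $\mathbf y$ be a $j$-skeleton, and realize its lower cells with the colors given by the table. For each $j$-set $S$, the pair $(\mathbf y_S,(\pi\mathbf y)_S)$ has positive probability under $\kappa_S$. Different $j$-sets use independent variables $U_S$. So the extensions to level $j$ that realize $\mathbf y$ have positive measure, and one of them is generic. This completes the induction.

At level $k$, property (ii) gives $h(\mathbf y)=h'(\pi\mathbf y)$ for every world $\mathbf y$ on $[1],\dots,[k]$. □

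### 5.2 REDUCING MODULO A PRIME

Theorem 3 is harder, because $z_n$ depends only on the distribution of the sum of the $Y_S$. The idea is to divide the domain into blocks whose sizes are very different powers of $p$. Modulo $p$, only worlds that are symmetric within each block contribute. In such a world the terms joining different groups of blocks occur with different powers of $p$ as multiplicities, which lets us tell them apart.

Suppose Theorem 3 fails, and put the models on a common alphabet. The values of the $h_a$ and the exponents $\lambda$ in the $c_a$ generate a free abelian group $\Lambda$ of finite rank. By Lindemann–Weierstrass, for each large $n$ the relation holds in the group ring $\mathbb Q[\Lambda]$. Apply a homomorphism $\Lambda\to\mathbb Z$ that is injective on these finitely many values and exponents. Distinct array laws remain distinct, and nonzero coefficients remain nonzero. We may therefore assume that the $h_a$ are integer-valued and that

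$$\sum_ac_a(n,q)\;\mathbb E\,q^{\sum_{S\subseteq[n]}Y^a_S}=0\qquad\text{for all large }n.\tag{2}$$

Here $q$ is an indeterminate and $Y^a$ is the array of $h_a$.

Multiply by an integer and a power of $q$, and divide by the largest common power of $n$. We then have $c_a\in\mathbb Z[n,q]$, with some $c_a(0,q)\neq0$. Fix a power of $q$ that occurs in some $c_a(0,q)$, and let $\gamma_a$ be its coefficient in $c_a(0,q)$. We will reach a contradiction by showing that every $\gamma_a$ is zero.

Let $p>k$ be a prime that divides no $|X_j|$. Let $B_0$ be a point and $G_0$ the trivial group. Let $B_{b+1}$ consist of $p$ copies of $B_b$. Let $G_{b+1}$ be generated by a separate copy of $G_b$ acting on each of them, together with their cyclic rotation. Then $G_b$ is a $p$-group that acts transitively on the $p^b$ points of $B_b$.

For $\mathbf b=(b_1,\dots,b_m)$, the group $G_{\mathbf b}=\prod_sG_{b_s}$ acts on

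$$V(n,\mathbf b)=[n]\sqcup B_{b_1}\sqcup\dots\sqcup B_{b_m},$$

fixing $[n]$ pointwise. Since $p>k$, an element that maps a set of at most $k$ objects to itself fixes that set pointwise. This has two consequences.

(A) A $G_{\mathbf b}$-invariant world is a free choice of one cell for each orbit of sets of size $1,\dots,k$. In particular, the number of invariant worlds is prime to $p$.

(B) The orbit size of such a set is a multiple of the orbit size of any tuple of its elements.

Say that $S$ *lies over* $T\subseteq[m]$ if it meets exactly the blocks indexed by $T$. It may also meet $[n]$. Put $b(T)=\sum_{s\in T}b_s$, and for an invariant world define

$$D^a_T=p^{-b(T)}\sum_{S\text{ over }T}Y^a_S.$$

This is an integer, because $Y^a$ is constant on orbits and (B) applies to one point from each block in $T$. Introduce indeterminates $\tau_T$, put $t_T=1+\tau_T$, and define a power series over $\mathbb F_p$ by

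$$\Phi_{n,\mathbf b}=\sum_ac_a(n,t_\emptyset)\;\mathbb E\prod_{T\subseteq[m]}t_T^{D^a_T}.$$

The expectation is the average over the $G_{\mathbf b}$-invariant worlds on $V(n,\mathbf b)$.

**Lemma 3** *Increasing $b_s$ by one changes $\Phi_{n,\mathbf b}$ by an element of the ideal generated by the $\tau_T^{p^{b_s}}$ with $s\in T$.*

*Proof.* Let $\mathbf b'$ be the new vector, and identify block $s$ with one of its $p$ copies in the enlarged block. Two tuples in $V(n,\mathbf b)$ are in the same $G_{\mathbf b'}$-orbit exactly when they are in the same $G_{\mathbf b}$-orbit. By (A), a uniformly chosen invariant world on the larger set restricts to a uniformly chosen invariant world on the smaller one.

Compare $D^a_T$ in these two worlds. If $s\notin T$, it is unchanged. Suppose $s\in T$. The sets over $T$ that meet just one of the $p$ copies contribute $p$ times the old sum. Every other set over $T$ contains points from two copies, and such a pair has an orbit of size $p^{2b_s+1}$. By (B), the total contribution of these sets is divisible by

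$$p^{2b_s+1+b(T\setminus\{s\})}=p^{b'(T)+b_s}.$$

So $D_T^a$ changes by a multiple of $p^{b_s}$. The lemma follows, since $t_T^{p^{b_s}}=1+\tau_T^{p^{b_s}}$. □

Thus $\Phi_{n,\mathbf b}$ converges coefficientwise as $\min_sb_s\to\infty$. Denote the limit by $\Phi^{(m)}_n$.

### 5.3 SEPARATING THE BLOCKS

The next result turns the one-variable relation (2) into a relation with a separate variable for every set of blocks.

**Proposition 2** *$\Phi_n^{(m)}=0$ for all $m\ge1$ and $n\ge0$.*

*Proof.* Equation (2) gives $\Phi^{(0)}_n=0$ for large $n$. We assume that $\Phi^{(m)}_n=0$ for large $n$, and deduce that $\Phi^{(m+1)}_n=0$ for every $n$. Below, $T$ ranges over the subsets of $[m]$, and $\upsilon_T$ stands for $\tau_{T\cup\{m+1\}}$.

Fix $n$. Take $d$ large, let $\mathbf b=(2d,\dots,2d)$ have length $m$, and identify $[n+p^d]$ with $[n]\sqcup B_d$. The group $G_d$ acts on the $G_{\mathbf b}$-invariant worlds on $V(n+p^d,\mathbf b)$ and preserves every $D^a_T$. Its fixed points are the $G_{(\mathbf b,d)}$-invariant worlds on $V(n,(\mathbf b,d))$. On these, the old $D^a_T$ equals the new $D^a_T+p^dD^a_{T\cup\{m+1\}}$. Also $c_a(n+p^d,q)\equiv c_a(n,q)\pmod p$. Lemma 1 therefore gives

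$$\Phi_{n+p^d,\mathbf b}=\Phi_{n,(\mathbf b,d)}\big|_{\upsilon_T=\tau_T^{p^d}}.$$

Let $I$ be the ideal generated by the $\tau_T^{p^{2d}}$. By Lemma 3, the left side is congruent modulo $I$ to $\Phi^{(m)}_{n+p^d}$, which is zero. By Lemma 3 again, $\Phi_{n,(\mathbf b,d)}$ agrees with $\Phi_n^{(m+1)}$ modulo the $\tau_T^{p^{2d}}$ and the $\upsilon_T^{p^d}$. Hence, for all large $d$,

$$\Phi^{(m+1)}_n\big|_{\upsilon_T=\tau_T^{p^d}}\in I.\tag{3}$$

Suppose that $\Phi_n^{(m+1)}=\sum_{\alpha,\beta}\psi_{\alpha\beta}\tau^\alpha\upsilon^\beta$ is nonzero. Choose $\psi_{\alpha\beta}\ne0$ with $\beta$ minimal in the componentwise order. Take $d$ so large that $p^d$ exceeds all entries of $\alpha$ and $\beta$. If $\alpha'+p^d\beta'=\alpha+p^d\beta$, then $\beta'\le\beta$. So by minimality, the coefficient of $\tau^{\alpha+p^d\beta}$ in (3) is $\psi_{\alpha\beta}$. All exponents of this monomial are below $p^{2d}$, which contradicts (3). □

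We need only the case $n=0$, where $D^a_\emptyset=0$. By Lemma 3, $\Phi_0^{(m)}$ agrees with $\Phi_{0,(1,\dots,1)}$ modulo the $\tau_T^p$ with $T\ne\emptyset$. Let $\alpha$ be indexed by the nonempty $T\subseteq[m]$, with entries less than $p$. Taking the coefficient of $\tau^\alpha$ gives

$$\sum_ac_a(0,t_\emptyset)\;\mathbb E\prod_T\binom{D_T^a}{\alpha_T}=0\quad\text{in }\mathbb F_p[t_\emptyset].$$

Now take the coefficient of the power of $t_\emptyset$ that defines the $\gamma_a$. Each power $D^j$ is an integer combination of the $\binom Di$ with $i\le j$, so

$$\sum_a\gamma_a\;\mathbb E\prod_T(D^a_T)^{\alpha_T}\equiv0\pmod p.\tag{4}$$

Here the expectation is over the worlds on $[m]\times\mathbb Z/p$ that are invariant under rotating each block.

### 5.4 REMOVING THE DIAGONAL TERMS

It remains to replace $D_T$ by $Y_T$ in (4). The two differ because of the *diagonal* sets, those with two points in the same block.

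A *transversal* of $[m]\times\mathbb Z/p$ is a set with exactly one point in each block. A *blow-up* of a world $\mathbf y$ on $[m]$ is a world that restricts to $\mathbf y$ on every transversal. Its diagonal cells are unconstrained. Every invariant world is a blow-up of some $\mathbf y$, and by (A) each $\mathbf y$ has the same number of invariant blow-ups. On an invariant blow-up of $\mathbf y$, for $1\le|T|\le k$,

$$D^a_T=h_a(\mathbf y|T)+p^{-|T|}N^a_T,\qquad\text{where}\quad N^a_T=\sum_{S\text{ over }T,\ |S|>|T|}Y^a_S.\tag{5}$$

Let $\rho_i(a,\mathbf y)$ be the joint law of $(N^a_T)_{|T|\ge i}$ when the blow-up is uniform among *all* blow-ups of $\mathbf y$. For an array $Y$, write $Y^{>i}=(Y_S)_{|S|>i}$. The next lemma says that $\rho_i$ can be read off from these higher entries, by a rule that is the same for all the models.

**Lemma 4** *There is a measurable function $g$ such that, for every $a$ and almost every uniform world $\mathbf x$ on $\mathbb N$,*

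$$\rho_i\big(a,\mathbf x|[m]\big)=g\big((Y^a)^{>i}\big).$$

*Proof.* Choose $a$ uniformly and independently of $\mathbf x$. Let $(a,\mathbf x)$ and $(a',\mathbf x')$ be two conditionally independent copies given $(Y^a)^{>i}$. Their joint law is exchangeable. It suffices to show that they have the same value of $\rho_i$ almost surely, since the conditional law of $\rho_i$ is then a point mass.

Suppose that $(a,a',\mathbf x|[m],\mathbf x'|[m])$ takes the value $(a_0,a_0',\mathbf y,\mathbf y')$ with positive probability. Embed $[m]\times\mathbb Z/p$ in $\mathbb N$. Let $E$ be the event that $(a,a')=(a_0,a'_0)$ and every transversal carries $(\mathbf y,\mathbf y')$.

The event $E$ has positive probability. Indeed, take any event about finitely many objects, and replace one of these objects by each of infinitely many fresh ones. The resulting indicators form an exchangeable sequence. By de Finetti's theorem and Jensen's inequality, $p$ of them hold together with at least the $p$-th power of the original probability. Doing this for each of the $m$ objects in turn produces $E$.

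List the diagonal sets of size at most $k$ in order of size. None is contained in a transversal or in an earlier diagonal set. By Lemma 2, conditionally on $E$, the diagonal cells of $\mathbf x$ are independent and uniform. The same holds for $\mathbf x'$. Given $E$, the two worlds therefore restrict to uniform blow-ups of $\mathbf y$ and $\mathbf y'$.

The sums $N_T$ with $|T|\ge i$ involve only sets of size greater than $i$, where the two arrays agree almost surely. Hence $\rho_i(a_0,\mathbf y)=\rho_i(a'_0,\mathbf y')$. □

For a bounded measurable function $F$ of arrays, put $\mu(F)=\sum_a\gamma_a\mathbb E\,F(Y^a)$, where the world is uniform on $\mathbb N$. A *monomial* is a finite product $Y^\alpha=\prod_{1\le|T|\le k}Y_T^{\alpha_T}$.

**Proposition 3** *$\mu(Y^\alpha)=0$ for every monomial.*

*Proof.* The *degree vector* of $\alpha$ is $(d_1,\dots,d_k)$, where $d_j=\sum_{|T|=j}\alpha_T$. We use induction on the lexicographic order of degree vectors, which is a well-order.

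Choose $m$ so that all sets in the support of $\alpha$ lie in $[m]$. Take any prime $p$ as in Section 5.2 that exceeds all entries of $\alpha$. For $\beta\le\alpha$, let $\nu_\beta(a,\mathbf y)\in\{0,\dots,p-1\}$ be the residue of the average of $\prod_T(p^{-|T|}N^a_T)^{\beta_T}$ over the invariant blow-ups of $\mathbf y$. Substituting (5) into (4) gives

$$\mu(Y^\alpha)+\sum_{0\ne\beta\le\alpha}\binom\alpha\beta\sum_a\gamma_a\,\mathbb E\big[(Y^a)^{\alpha-\beta}\,\nu_\beta(a,\mathbf x|[m])\big]\equiv0\pmod p.\tag{6}$$

Fix $\beta\neq0$, and let $i$ be the least size of a set in its support. Apply Lemma 1 to the set of all blow-ups of $\mathbf y$ and the invariant function $\prod_T\lfloor p^{-|T|}N^a_T\rfloor^{\beta_T} \bmod p$. It shows that $\nu_\beta(a,\mathbf y)$ is determined by $\rho_i(a,\mathbf y)$. By Lemma 4, the inner sum in (6) equals $\mu\big(Y^{\alpha-\beta}g(Y^{>i})\big)$ for a bounded measurable function $g$.

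We claim that this expression vanishes for every such $g$. If $g$ is a monomial, the degree vector of $Y^{\alpha-\beta}g$ agrees with that of $\alpha$ before position $i$ and is smaller at position $i$. The induction hypothesis then applies. The entries of the arrays take finitely many values, so every function of finitely many entries is a polynomial. The finite signed measure $E\mapsto\mu\big(Y^{\alpha-\beta}1[Y^{>i}\in E]\big)$ thus vanishes on cylinder sets, and so it is zero. This proves the claim.

It follows from (6) that $\mu(Y^\alpha)\equiv0\pmod p$. But $\mu(Y^\alpha)$ is a rational number that does not depend on $p$, and $p$ can be arbitrarily large. □

*Proof of Theorem 3.* Consider the monomials on the sets $[m]$, $m\ge0$. They form a monoid, in which the second factor is shifted to fresh objects before multiplying. Each map $\alpha\mapsto\mathbb E\,(Y^a)^\alpha$ is a homomorphism from this monoid to $(\mathbb Q,\times)$, because disjoint sets of objects carry independent worlds. These homomorphisms are distinct, since moments determine the law of a finite-valued array. By Dedekind's lemma on characters, they are linearly independent. Proposition 3 now forces every $\gamma_a$ to be zero, contrary to their choice. □

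### 5.5 EXTENSIONS

The prover also handles statements about entire relations, and statements about all weights.

**Corollary 1** *The following are decidable for admissible PKBs with only soft formulas:*

*(a) whether two PKBs with the same constants induce the same distribution on a given set of shared predicates for every $n$, the other predicates being summed out;*

*(b) whether, for three disjoint sets of predicates, the first two are conditionally independent given the third for every $n$.*

*Proof.* The proof of Proposition 1 writes the average unnormalized probability of a soft PKB as an $\mathcal R$-linear combination of partition functions. So the cancellation step decides polynomial identities between such averages.

For (a), let $W(v)$ and $W'(v)$ be the unnormalized probabilities of an interpretation $v$ of the shared predicates, averaged over the other predicates. The distributions agree exactly when

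$$\mathbb E_v\big(W(v)\,\mathbb EW'-W'(v)\,\mathbb EW\big)^2=0,$$

with $v$ uniform. Each of $\mathbb E[W^2]$, $\mathbb E[WW']$ and $\mathbb E[W'^2]$ is the average for a PKB made of two copies with the hidden predicates renamed apart.

For (b), define $W(r,s,t)$ in the same way. Independence holds exactly when

$$\mathbb E\big(W(r,s,t)W(r',s',t)-W(r,s',t)W(r',s,t)\big)^2=0.$$

Each term of the expansion is the average for a PKB made of four renamed copies. □

**Corollary 2** *If $f$ has coefficients in $\mathbb Q[n]$ and the weights are symbols, it is decidable whether the identity holds for all $n$ and all real weights.*

*Proof.* For each $n$, clearing denominators gives a polynomial in the potentials with rational coefficients. It vanishes identically if and only if it vanishes at one algebraically independent point. By Lindemann–Weierstrass, square roots of distinct primes as weights give such a point. Run PROVE with these weights. □

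### 5.6 DISCUSSION

For two models, Theorem 3 says that the distributions of the total $\sum_S Y_S$, for all $n$, determine the law of the whole array. Sós asked the analogous question for edge counts in samples from a graphon. Csóka [6] treats constant graphons, and Cooley et al. [4] treat families of two-step graphons. Their results allow the second graphon to be arbitrary. Theorem 3 compares finite models only, but it allows any arity and proves linear independence, which is what a prover needs.

Theorem 2 is a finite form of the Hoover–Kallenberg criterion for two representations to define the same array [13, Theorem 7.28]. Austin and Tao [1] earlier combined exchangeability with Ramsey theory, in work on hypergraph repair. Counting modulo $p$ through fixed points is an old technique [21], and Döring et al. [7] apply it with Sylow subgroups of symmetric groups, which is what the $G_b$ are. The final appeal to characters is familiar from the theory of homomorphism counts [16]. To our knowledge, the separation of blocks in Section 5.3 and the removal of diagonal terms in Section 5.4 are new.

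## 6 UNDECIDABLE CASES

We now show that three restrictions in our problem cannot be dropped. The proof adapts two known devices: adding reachability to universal logic [10], and enforcing constraints by large weights [11]. Part (c) parallels the undecidability of inequalities between homomorphism densities [9].

**Theorem 4** *The following problems are undecidable:*

*(a) whether $P_n(Q|K)=1/2$ for all $n$, where $Q$ is a ground atom and $K$ is one hard quantifier-free formula, satisfiable for every $n$;*

*(b) whether $P_n(Q|\emptyset)=P_n(Q'|\emptyset)$ for all $n$, where $Q$ and $Q'$ are universal sentences;*

*(c) whether $P_n(Q|K)\le1/2$ for all $n$, where $Q$ is a ground atom and $K$ consists of soft quantifier-free formulas with integer weights.*

*Proof.* By Trakhtenbrot's theorem [23], it is undecidable whether a relational sentence $\psi$ has a finite model with at least two objects. After naming subformulas, we may assume that $\psi$ is a conjunction of sentences $\forall\bar x\exists y\,\theta(\bar x,y)$ with $\theta$ quantifier-free.

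Add constants $\mathtt A,\mathtt B$, so that the domain has $M=n+2$ objects. Let $\Gamma$ be the quantifier-free conjunction of:

- the axioms for a strict linear order $<$ with least element $\mathtt A$ and greatest element $\mathtt B$;
- $\mathtt S(x,y)\Rightarrow x<y\wedge\neg(x<z\wedge z<y)$;
- for each conjunct of $\psi$, with a new predicate $\mathtt W$, the three formulas

$$\mathtt W(\bar x,\mathtt B),\qquad \mathtt W(\bar x,\mathtt A)\Rightarrow\theta(\bar x,\mathtt A),\qquad \mathtt S(y,y')\wedge\mathtt W(\bar x,y')\Rightarrow\mathtt W(\bar x,y)\vee\theta(\bar x,y').$$

The formula $\Gamma$ has a model for every $n$, with $\mathtt S$ empty and $\mathtt W$ true only at $\mathtt B$. Call a model *complete* if $\mathtt S$ is the whole successor relation of the order. In a complete model, following $\mathtt W$ down from $\mathtt B$ finds a witness for each $\bar x$, so $\psi$ holds. Conversely, a model of $\psi$ expands to a complete model by letting $\mathtt W(\bar x,y)$ say that some witness is at most $y$. It is therefore undecidable whether a complete model exists for some $n$.

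(a) Let the hard formula be

$$\Gamma'=\Gamma\wedge\mathtt C(\mathtt A)\wedge\big(\mathtt S(x,y)\Rightarrow(\mathtt C(x)\Leftrightarrow\mathtt C(y))\big),$$

and let $Q=\mathtt C(\mathtt B)$. In an incomplete model of $\Gamma$, the objects $\mathtt A$ and $\mathtt B$ lie in different components of $\mathtt S$, so exactly half of the legal choices of $\mathtt C$ satisfy $Q$. In a complete model, the only legal choice satisfies $Q$. Thus $P_n(Q|K)=1/2$ exactly when there is no complete model of size $M$.

(b) Let $Q$ and $Q'$ be the universal closures of $\Gamma'\wedge\mathtt C(\mathtt B)$ and $\Gamma'\wedge\neg\mathtt C(\mathtt B)$, and argue as in (a).

(c) Let $Q$ be a new nullary atom. Let $s$ count the true atoms of $\mathtt S$, let $v$ count the false groundings of $\Gamma$, and put

$$J=1+2(s-M+1)-2M^2v.$$

In a complete model $J=1$, and in an incomplete model $J\le-1$. If $v\ge1$, then $s\le M^2$ gives $J\le3-2M\le-1$.

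Let $L=cM^r$, where $\Gamma$ has $c$ predicates of arity at most $r$. There are at most $L$ ground atoms other than $Q$. The quantity $LJ\cdot1[Q]$ is a fixed integer combination of terms $M^i1[Q]$, $M^is\,1[Q]$ and $M^iv\,1[Q]$. These count the false groundings of $\neg Q$, $Q\Rightarrow\neg\mathtt S(x,y)$ and $Q\Rightarrow\Gamma$, each padded with $i$ dummy variables. So some soft PKB with integer weights gives each truth assignment the unnormalized probability $\exp(LJ\cdot1[Q])$.

The assignments with $Q$ false each contribute $1$, for a total of at most $2^L$. A complete model with $Q$ true contributes $e^L>2^L$ by itself. If there is no complete model, every assignment with $Q$ true contributes less than $1$. Hence $P_n(Q|K)\le1/2$ exactly when there is no complete model of size $M$. □

## 7 CONCLUSION

We have shown that identities between probabilities in quantifier-free Markov logic can be decided for all domain sizes at once, whatever the number of variables. Every true identity has a finite proof, made of algebraic expansion and local bijections. General hard formulas, quantified queries and inequalities each make the problem undecidable.

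Several questions remain. Our proof uses the transcendence of $e^w$, so it does not cover PKBs specified by rational potentials such as $\phi=1/2$. It also leaves open the case of arbitrary hard formulas with two variables. Finally, PROVE searches for bijections exhaustively and is not practical as stated. We have not determined the complexity of the problem or bounded the size of a smallest counterexample.
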